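\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\chr}{char}

\title{Characteristic-Dependent Linear Rank Inequalities\\ via Polynomials on the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some linear inequalities between dimensions of subspaces hold only in certain characteristics. Pe\~na and Sarria derived such inequalities from a matrix $L_n$ with $2n+3$ columns. They showed that two index coding networks built from circuits of $L_n$ have linear broadcast rate $n+2$ in the right characteristics, and between $n+2+\Omega(n^{-2})$ and $n+3$ in the wrong ones. We determine how far this can be improved. By extending polynomial arguments of Smolensky and Heged\H{u}s to ranks of matrices, we obtain new inequalities in the same $2n+3$ variables. Together with matching codes, they show that the network of \emph{all} circuits of $L_n$ over $\mathrm{GF}(p)$ has linear rate $n+3-\Theta(n^{-1/2})$ over every finite field of another characteristic, with constants depending only on $p$. For every non-empty set $P$ of primes we give similar networks, with rate $n+2$ in the characteristics in $P$ and $n+3-\Theta(n^{-1/2})$ in each fixed prime characteristic outside $P$. For the two original networks we show that the rate in a wrong characteristic is exactly $n+2+\frac1{n+1}$ or $n+2+\frac1n$, and we find the linear capacities of all their lexicographic powers.
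\end{abstract}

\noindent{\footnotesize\textbf{Subject Classification: 68P30, 05B35}}

\section*{Introduction}

Network coding, which began with \cite{ACLY}, allows the nodes of a network to combine the messages they receive. The best rate that linear codes achieve is known for few networks. Bounds on it come from \emph{linear rank inequalities}, which constrain the dimensions of sums of subspaces. This best rate can change with the characteristic of the field. To detect the change one needs \emph{characteristic-dependent} inequalities, which are true in some characteristics and false in the others.

Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained inequalities of this kind in 2011 from the Fano and non-Fano matroids. They also attached an index coding problem to each matroid, and enlarged the resulting gaps by lexicographic products. Dougherty, Freiling and Zeger \cite{DFZ} found others by a different method. Inequalities for each finite or co-finite set of primes were then given by E. Freiling \cite{Fre} and by Das and Rai \cite{DR}.

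In 2019, Pe\~na and Sarria \cite{PS} extended the approach of \cite{BKL} to the matrix $L_n$ whose columns are the vectors $e_i$, $c-e_i$ and $c=e_1+\dots+e_{n+1}$ of $\F^{n+1}$. Its matroid is a \emph{spike} \cite{Ox}. From two lists of $2n+4$ circuits they defined index coding networks $\cN_{\mathcal A_n}$ and $\cN_{\mathcal B_n}$. Write the linear broadcast rate of such a network as $n+2+\varepsilon$, and call $\varepsilon$ its \emph{loss}. The loss of $\cN_{\mathcal A_n}$ is zero when the characteristic divides $n$, and that of $\cN_{\mathcal B_n}$ is zero when it does not. In the remaining cases, \cite[Theorem 18]{PS} gives, respectively,
\[
\frac1{5n^2+12n+7}\le\varepsilon\le1
\qquad\text{and}\qquad
\frac1{n^2+6n+7}\le\varepsilon\le1 .
\]
Later work produced more inequalities \cite{PS2,PSL}, related index coding instances \cite{SSA}, and bounds for secret sharing \cite{JK,Pe}. As far as we know, it leaves two questions open. What is the true loss of these two networks? And how large a loss can the matrix $L_n$ produce?

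\medskip
\noindent\textbf{Organization and contributions.}
In section 1 we prove two new families of inequalities, one valid only in a given characteristic and one valid outside it. They use exponentially many circuits of the spike at once. The simplest to state concerns matrices $X_0,\dots,X_r$ of a common size with $k$ columns, over a field of characteristic other than $2$:
\[
\Big|\sum_{S\subseteq[r]}(-1)^{|S|}\rank\Big(X_0+\sum_{i\in S}X_i\Big)\Big|\le\binom r{\lfloor r/2\rfloor}k .
\]
The constant is attained in characteristic zero, while in characteristic $2$ the left side can be $2^{r-1}k$.

In section 2 we answer both questions. The main result is Theorem \ref{thm:main}. For a fixed prime $p$ and $n\to\infty$, the network of all circuits of $L_n$ over $\mathrm{GF}(p)$ has loss $1-\Theta(n^{-1/2})$, uniformly over the finite fields of other characteristics. So the trivial code of rate $n+3$ is almost optimal, and the order of the possible saving is determined. The theorem also gives networks for any non-empty set $P$ of primes, with constants that depend on the characteristic of the code. In contrast, Theorem \ref{thm:exact} shows that the non-zero losses of the networks of \cite{PS} are exactly $\frac1{n+1}$ or $\frac1n$. All of these results concern networks built on spikes, and not the largest gap among networks of a given size.

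The ideas we borrow are the following. Lemma \ref{lem:notp} extends Smolensky's dimension argument \cite{Sm} from polynomials to matrices. Lemma \ref{lem:q} does the same for a lemma of Heged\H{u}s \cite{He}, of which Srinivasan \cite{Sr} proved a robust scalar version. Our codes use the probabilistic polynomials of Alman and Williams \cite{AW} and the linearization of forms by generalized Clifford algebras \cite{Ch}. The case $n=2$ of Theorem \ref{thm:exact} parallels the ratio $4/3$ found by Jafari and Khazaei \cite{JK} in secret sharing, and its lower bound intersects subspaces in the manner of \cite{DFZ,JK}.

\section{Characteristic-dependent linear rank inequalities}

All vector spaces are finite dimensional over a field $\F$. For subspaces $A,B$ of $V$ we write $\HH(A)=\dim A$, $\II(A;B)=\dim(A\cap B)$ and $\HH(A\mid B)=\HH(A)-\II(A;B)$. A list of subspaces stands for their sum.

Throughout, $n\ge2$, $r=n+1$ and $M_r=\binom r{\lfloor r/2\rfloor}$. We identify a set $S\subseteq[r]$ with its indicator vector $y\in\{0,1\}^r$. Two sets are \emph{adjacent} if they differ in one element, and the \emph{slice} $u$ consists of the sets of size $u$. Let $R_j$ be the space of functions $\{0,1\}^r\to\F$ given by polynomials of degree at most $j$. It has as a basis the monomials $y_J=\prod_{i\in J}y_i$ with $|J|\le j$. For $j<0$ we put $R_j=0$ and $\binom rj=0$. The next two lemmas are known, and we include their short proofs.

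\begin{lem}[\cite{Sm}]\label{lem:sm}
Let $\omega\in\F\setminus\{0,1\}$ and $\chi(S)=\omega^{|S|}$. If $a+b=r-1$, then $R_r=R_a\oplus\chi R_b$.
\end{lem}

\begin{proof}
On the cube, $z_i=\omega^{y_i}$ and $z_i^{-1}$ are non-constant affine functions of $y_i$. So the products $z_J$ with $|J|\le j$ form a basis of $R_j$, and so do their inverses. Since $\chi z_J^{-1}=z_{[r]-J}$, the space $\chi R_b$ is spanned by the $z_J$ with $|J|>a$.
\end{proof}

\begin{lem}[\cite{Fra,Wi}]\label{lem:slice}
If $j\le\min(u,r-u)$, then the restriction of $R_j$ to the slice $u$ has dimension $\binom rj$.
\end{lem}

\begin{proof}
Over $\mathbb Q$, a monomial $y_J$ with $|J|\le j$ agrees on the slice with a multiple of the sum of the $y_{J'}$ with $J'\supseteq J$ and $|J'|=j$. This gives the upper bound over $\mathbb Q$. It holds over $\F$ because the rank of an integer matrix cannot grow modulo a prime.

For the lower bound we use induction on $r$. The case $j\le0$ is clear. If $j=r-u$, the products of $j$ of the functions $1-y_i$ are the indicators of the points of the slice. Otherwise, restrict further to $y_r=0$. The image has dimension $\binom{r-1}j$. The kernel contains the functions $y_rf$ with $f$ of degree at most $j-1$ in the other variables, and these form a space of dimension $\binom{r-1}{j-1}$.
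\end{proof}

\noindent\textbf{Inequalities for pencils.}
A \emph{pencil} of \emph{width} $k$ is a family of linear maps
\[
\varphi(y)=X_0+y_1X_1+\dots+y_rX_r\colon W\to E,\qquad \dim W=k .
\]
We write $\nu(S)=\dim\ker\varphi(S)$, and regard $W\otimes R_j$ as a space of $W$-valued functions on the cube. Applying a pencil to such a function raises its degree by at most one, however large $k$ is. The first lemma allows higher degree, because we will apply it to tensor powers of a pencil.

\begin{lem}\label{lem:q}
Let $\chr\F=q>0$, let $Q$ be a power of $q$, and let $1\le t<Q$, $t\le s$ and $2s+Q\le r+1$. If the entries of $\Phi(y)\colon W\to E$ are polynomials of degree at most $t$, then
\[
\left[\binom r{s-t}-\binom r{s-Q}\right]\dim W\le\sum_{|S|=s}\rank\Phi(S)+\sum_{|S|=s+Q}\dim\ker\Phi(S).
\]
\end{lem}

\begin{proof}
Since $(1+x)^{Q+i}=(1+x^Q)(1+x)^i$ over $\F$, we have $\binom{Q+i}i=1$ in $\F$ for $0\le i<Q$. Hence every monomial $g=y_J$ with $s-Q<|J|\le s$ satisfies
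\begin{equation}\label{eq:ext}
g(S')=\sum_{S\subseteq S',\ |S|=s}g(S)\qquad\text{whenever }|S'|=s+Q .
\end{equation}
Let $U$ be the span of the $y_J$ with $s-Q<|J|\le s-t$. Then $R_{s-t}=U+R_{s-Q}$. By Lemma \ref{lem:slice}, the restriction of $W\otimes U$ to the slice $s+Q$ has dimension at least the left side of the inequality.

The functions $f\in W\otimes U$ such that $\Phi f$ vanishes on the slice $s$ form a subspace of codimension at most $\sum_{|S|=s}\rank\Phi(S)$. All monomials $y_J$ of $\Phi f$ have $s-Q<|J|\le s$. So for $f$ in this subspace, \eqref{eq:ext} shows that $\Phi f$ also vanishes on the slice $s+Q$. The restriction of the subspace to that slice therefore lies in $\bigoplus_{|S|=s+Q}\ker\Phi(S)$, and the inequality follows.
\end{proof}

\begin{lem}\label{lem:notp}
Let $p$ be a prime different from $\chr\F$, and let $s$ be an integer. Every pencil of width $k$ satisfies
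\[
\sum_{|S|\equiv s}\nu(S)\le\sum_{|S|\not\equiv s}\nu(S)+2M_rk,
\]
where the congruences are modulo $p$. If $p=2$, the last term can be replaced by $M_rk$.
\end{lem}

\begin{proof}
Extending the field does not change ranks, so we may apply Lemma \ref{lem:sm} with a primitive $p$-th root of unity $\omega$, and with $a=\lceil n/2\rceil$ and $b=\lfloor n/2\rfloor$. Let $\mathcal K$ be the space of $W$-valued functions $h$ on the cube with $\varphi h=0$, so that $\dim\mathcal K=\sum_S\nu(S)$. Put $\mathcal K_0=\mathcal K\cap(W\otimes R_{a-1})$.

If $f\in\mathcal K_0$ vanishes at all $S$ with $|S|\not\equiv s$, then $f=\omega^{-s}\chi f$. As $a-1\le b$, Lemma \ref{lem:sm} gives $f=0$. Thus
\begin{equation}\label{eq:K0}
\dim\mathcal K_0\le\sum_{|S|\not\equiv s}\nu(S).
\end{equation}
Each $h\in\mathcal K$ has a unique expression $h=f+\chi g$ with $f\in W\otimes R_a$ and $g\in W\otimes R_b$. Requiring $\deg f<a$ and $\deg g<b$ imposes at most $2M_rk$ linear conditions on $h$. Under these conditions $\varphi f\in E\otimes R_a$ and $\varphi g\in E\otimes R_b$. Then $\varphi f+\chi\varphi g=0$ forces $\varphi f=\varphi g=0$, that is, $f,g\in\mathcal K_0$. Hence $\dim\mathcal K\le2M_rk+2\dim\mathcal K_0$, and \eqref{eq:K0} gives the first claim.

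Now let $p=2$ and let $r$ be odd, so that $a=b$ and $\chi^2=1$. Consider only those $h\in\mathcal K$ that are supported on the sets with $|S|\equiv s$. They satisfy $h=(-1)^s\chi h$, so $g=(-1)^sf$ by uniqueness. Thus $f$ determines $h$, and $M_rk$ conditions suffice to put $f$ in $\mathcal K_0$. We get $\sum_{|S|\equiv s}\nu(S)\le M_rk+\dim\mathcal K_0$, as required. If $r$ is even, add the inequalities for the two faces $y_r=0$ and $y_r=1$, and use $M_r=2M_{r-1}$.
\end{proof}

\noindent\textbf{Inequalities using a spike as a guide.}
For subspaces $A_1,\dots,A_r,B_1,\dots,B_r,C$ of $V$, define
\[
T_S=\sum_{i\notin S}A_i+\sum_{i\in S}B_i,\qquad
\Delta=\sum_{i=1}^r\big[\HH(A_i\mid B_i,C)+\HH(B_i\mid A_i,C)\big].
\]
Our guide is the following arrangement $L_{n,s}$, for an integer $s$. The space $V$ is generated by $a_1,\dots,a_r,c$ subject to the single relation $\sum_ia_i=sc$. The subspaces $A_i$, $B_i$ and $C$ are spanned by $a_i$, $b_i=c-a_i$ and $c$. For $s=1$ these vectors are the columns of $L_n$. Here $\Delta=0$. Modulo $c$, the only relation among the generators of $T_S$ is given by $\sum_{i\notin S}a_i-\sum_{i\in S}b_i=(s-|S|)c$. Therefore
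\begin{equation}\label{eq:guide}
\HH(C\mid T_S)=r-\HH(T_S)=\begin{cases}1&\text{if }|S|=s\text{ in }\F,\\0&\text{otherwise.}\end{cases}
\end{equation}

\begin{lem}\label{lem:pencil}
For any subspaces $A_i,B_i,C$ there are a subspace $C'\supseteq C$ and a pencil of width $\HH(C')$ such that $\HH(C')\le\HH(C)+\Delta$, the sum $T_S+C'$ does not depend on $S$, and $\nu(S)=\HH(C'\mid T_S)$ for all $S$.
\end{lem}

\begin{proof}
For each $i$, add to $C$ a complement of $A_i\cap(B_i+C)$ in $A_i$ and a complement of $B_i\cap(A_i+C)$ in $B_i$. The resulting space $C'$ satisfies the dimension bound, and $A_i+C'=B_i+C'$ for all $i$.

Let $U$ be the space of tuples $(a_i,b_i)_i\in\prod_i(A_i\times B_i)$ such that $\sum_ia_i$ and all the differences $b_i-a_i$ lie in $C'$. Define $\psi(y)\colon U\to C'$ by sending a tuple to $\sum_ia_i+\sum_iy_i(b_i-a_i)$. The image of $\psi(S)$ is contained in $C'\cap T_S$. Conversely, suppose that $\sum_{i\notin S}a_i+\sum_{i\in S}b_i\in C'$. Each summand can be completed to a pair with $b_i-a_i\in C'$, and this gives a preimage in $U$. So $\im\psi(S)=C'\cap T_S$, and the transpose of $\psi$ is the required pencil.
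\end{proof}

Replacing $C$ by $C'$ increases each of $\HH(C)$, $\II(C;T_S)$ and $\HH(C\mid T_S)$ by an amount between $0$ and $\Delta$. This turns the inequalities for pencils into inequalities for arbitrary subspaces.

\begin{thm}\label{thm:q}
Let $Q>1$ be a power of a prime $q$, and let $s\ge1$ satisfy $2s+Q\le r+1$. Over a field of characteristic $q$, all subspaces $A_1,\dots,A_r,B_1,\dots,B_r,C$ satisfy
\[
\left[\binom r{s-1}-\binom r{s-Q}\right]\HH(C)\le\sum_{|S|=s}\big[\II(C;T_S)+\Delta\big]+\sum_{|S|=s+Q}\big[\HH(C\mid T_S)+\Delta\big].
\]
The inequality fails in every other characteristic.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:q} with $t=1$ to the pencil of Lemma \ref{lem:pencil}, whose rank at $S$ is $\II(C';T_S)$. In any other characteristic $Q\ne0$, so by \eqref{eq:guide} the right side vanishes on $L_{n,s}$. The left side is positive, because $s-Q<s-1\le r/2$.
\end{proof}

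\begin{thm}\label{thm:notp}
Let $p$ be a prime and $s$ an integer. Over a field of characteristic other than $p$, all subspaces $A_1,\dots,A_r,B_1,\dots,B_r,C$ satisfy
\begin{equation}\label{eq:modp}
\sum_{|S|\equiv s\ (p)}\HH(C\mid T_S)\le\sum_{|S|\not\equiv s\ (p)}\HH(C\mid T_S)+2M_r\HH(C)+2^{r+1}\Delta .
\end{equation}
If $p=2$, they also satisfy
\begin{equation}\label{eq:parity}
\Big|\sum_{S\subseteq[r]}(-1)^{|S|}\HH(T_S)\Big|\le M_r\big[\HH(C)+\Delta\big].
\end{equation}
Inequality \eqref{eq:modp} fails in characteristic $p$ when $r$ is large in terms of $p$. Inequality \eqref{eq:parity} fails in characteristic $2$ for all $r\ge3$. The coefficient of $\HH(C)$ in \eqref{eq:parity} is best possible in characteristic zero and in every characteristic greater than $r$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:notp} to the pencil of Lemma \ref{lem:pencil}. Since $2^r+2M_r\le2^{r+1}$, we get \eqref{eq:modp}. The sum $\HH(T_S)+\nu(S)=\HH(T_S+C')$ is constant, so the left side of \eqref{eq:parity} equals $|\sum_S(-1)^{|S|}\nu(S)|$. The lemma, with $s=0$ and $s=1$, bounds this by $M_r\HH(C')$.

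Now take $L_{n,s}$ in characteristic $p$. The left side of \eqref{eq:modp} is $(1+o(1))2^r/p$, and the right side is $2M_r=O(2^r/\sqrt r)$. For $p=2$, \eqref{eq:parity} reads $2^{r-1}\le M_r$, which is false. In characteristic zero or greater than $r$, both sides of \eqref{eq:parity} equal $M_r$ on $L_{n,\lfloor r/2\rfloor}$.
\end{proof}

These inequalities limit how well the kernels of a pencil can separate slices. In the opposite direction, a separation of order $1/\sqrt r$ is always possible.

\begin{prop}\label{prop:aw}
There is an absolute constant $\gamma>0$ with the following property. Let $\F$ be finite and let $\cD$ be a union of slices. Then there are a number $\beta\ge2\gamma/\sqrt r$ and a pencil of some width $k\ge1$, over a finite extension of $\F$, such that $\nu(S)\ge2\beta k$ for $S\in\cD$ and $\nu(S)\le\beta k$ for $S\notin\cD$.
\end{prop}

\begin{proof}
We use \cite[Theorem 1.2]{AW}: over any field, for every symmetric Boolean function of $r$ variables, there is a random polynomial of degree $O(\sqrt{r\log(1/\delta)})$ that agrees with the function at each given point with probability at least $1-\delta$. The implied constant is absolute.

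Apply this with $\delta=1/5$ to the function that is $0$ on $\cD$ and $1$ elsewhere. We may take the polynomials to be multilinear, so there are finitely many of them. We may then make their probabilities rational, with error at most $1/3$. Let $D=O(\sqrt r)$ be a bound on the degrees that is not divisible by $\chr\F$. Adjoin to $\F$ a primitive $D$-th root of unity $\zeta$.

Write one of the polynomials as $g=\sum_{j=1}^N\prod_{l\in\mathbb Z/D}\ell_{j,l}$, where the $\ell_{j,l}$ are affine functions. On $\F^{\mathbb Z/D}$ define $\Gamma_j(y)e_l=\ell_{j,l}(y)e_{l+1}$ and $\Omega e_l=\zeta^le_l$. On the $N$-th tensor power $U$ of this space put
\[
G_j=\Omega^{\otimes(j-1)}\otimes\Gamma_j\otimes\id^{\otimes(N-j)},\qquad \Gamma=G_1+\dots+G_N .
\]
Then $G_{j'}G_j=\zeta G_jG_{j'}$ for $j<j'$. The Gaussian coefficients $\binom Di_\zeta$ vanish for $0<i<D$, so $\Gamma^D=\sum_jG_j^D=g\cdot\id$.

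Consider the pencil $\Gamma(y)+x$ acting on $U\otimes\F[x]/(x^D)$. Its cokernel at $S$ is $U/\Gamma(S)^DU$. So its kernel has dimension exactly $1/D$ of the width if $g(S)=0$, and is zero otherwise. Take a direct sum of copies of these pencils, in which the share of the total width $k$ given to each $g$ equals its probability. Then $\nu(S)=\frac kD\Pr[g(S)=0]$, and we can take $\beta=1/(3D)$.
\end{proof}

\section{Network Coding}

From now on $\F$ is finite. An \emph{index coding network} $\cN$ consists of a finite set of sources and a non-empty set of receivers. A receiver $(e,Z)$ demands the source $e$ and knows the sources in $Z$, where $e\notin Z$. Each source holds a message in $\F^k$. A \emph{$(k,m)$-linear solution} is a linear map from the tuples of messages to $\F^m$ such that, for each receiver $(e,Z)$, every tuple in the kernel that vanishes on $Z$ also vanishes on $e$.

The \emph{linear broadcast rate} $\lambda^\F(\cN)$ is the infimum of $m/k$ over these solutions, and the linear capacity is $\mathrm C^\F_{\mathrm{linear}}(\cN)=1/\lambda^\F(\cN)$. The network $\cN[h]$ with $h$ parallel broadcast nodes has linear capacity $h/\lambda^\F(\cN)$ \cite[Lemma 13]{PS}.

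Extension and restriction of scalars both preserve solutions and the ratio $m/k$. So $\lambda^\F$ depends only on the characteristic, and we pass to finite extensions freely. In particular, we may choose a linear map that satisfies finitely many non-empty Zariski open conditions.

The \emph{lexicographic product} $\cN_1\bullet\cN_2$ of networks with source sets $\Sigma_1,\Sigma_2$ has source set $\Sigma_1\times\Sigma_2$. For each pair of receivers $(e_1,Z_1)$, $(e_2,Z_2)$, it has a receiver that demands $(e_1,e_2)$ and knows $(Z_1\times\Sigma_2)\cup(\{e_1\}\times Z_2)$. The following is a linear counterpart of a theorem of Arbabjolfaei and Kim \cite{AK}; compare also \cite{BKL}.

\begin{lem}\label{lem:lex}
$\lambda^\F(\cN_1\bullet\cN_2)=\lambda^\F(\cN_1)\,\lambda^\F(\cN_2)$.
\end{lem}

\begin{proof}
The inequality $\le$ follows by repeating two solutions until their lengths match and then composing them \cite[Lemma 16]{PS}.

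Conversely, write a $(k,m)$-linear solution of the product as $\sum_{e\in\Sigma_1}f_e$, where $f_e$ acts on the messages in $\{e\}\times\Sigma_2$ and has image $Y_e$. For a receiver $t=(e,Z)$ of $\cN_1$, put $J_t=\sum_{e'\notin Z\cup\{e\}}Y_{e'}$. If $f_e(x)\in J_t$, then $x$ extends to a tuple in the kernel that vanishes on $Z\times\Sigma_2$. Hence $f_e$, taken modulo $J_t$, is a solution of $\cN_2$. It follows that $\HH(Y_e\mid J_t)\ge k'$, where $k'=\lceil k\lambda^\F(\cN_2)\rceil$.

Choose maps $g_e\colon\F^{k'}\to Y_e$ that are injective modulo $J_t$ for every receiver $t$ demanding $e$. Their sum is a $(k',m)$-linear solution of $\cN_1$. Thus $m\ge k'\lambda^\F(\cN_1)$.
\end{proof}

\noindent\textbf{Index coding from spikes.}
We now use $A_i,B_i,C$ also as names of $2r+1=2n+3$ sources, with messages $a_i,b_i,c$. In this context $T_S$ is the set $\{A_i:i\notin S\}\cup\{B_i:i\in S\}$.

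\begin{defn}
Let $\cD$ and $\cG$ be disjoint non-empty families of subsets of $[r]$. The \emph{spike network} $\cN(\cD,\cG)$ has a receiver $(e,Z-e)$ for each element $e$ of each of the following sets $Z$:
\begin{equation}\label{eq:sets}
\{A_i,B_i,C\}\quad(i\in[r]),\qquad T_S\quad(S\in\cD),\qquad T_S\cup\{C\}\quad(S\in\cG).
\end{equation}
Its \emph{loss} over $\F$ is $\varepsilon=\lambda^\F(\cN(\cD,\cG))-(n+2)$.
\end{defn}

Thus a linear map is a solution if and only if no tuple in its kernel is non-zero on exactly one element of a set in \eqref{eq:sets}. Broadcasting $c$, $\sum_ia_i$ and all the $a_i+b_i$ shows that $\varepsilon\le1$. The next three statements translate between solutions and pencils.

\begin{lem}\label{lem:topencil}
Every spike network has $\varepsilon\ge0$. If $0<\eta<1-\varepsilon$, there is a pencil of some width $k'\ge1$ with $\nu=0$ on $\cG$ and $\nu\ge\eta k'$ on $\cD$.
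\end{lem}

\begin{proof}
Let $K$ be the kernel of a $(k,(r+1)k+d)$-linear solution, so that $\dim K\ge rk-d$. In $V=K^*$, let $A_i,B_i,C$ be the subspaces spanned by the coordinates of the corresponding messages. Each has dimension at most $k$. In every set of \eqref{eq:sets}, each subspace lies in the sum of the others. Hence $\Delta=0$ and $T_S+C=V$ for all $S$.

For $S\in\cG$ we get $T_S=V$, so $d\ge0$ and $\HH(C\mid T_S)=0$. For $S\in\cD$ we get $\HH(T_S)\le(r-1)k$, so $\HH(C\mid T_S)\ge k-d$. Choose the solution with $k-d\ge\eta k$ and apply Lemma \ref{lem:pencil}, in which $C'=C$.
\end{proof}

\begin{lem}\label{lem:tocode}
Let $\varphi$ be a pencil of width $k\ge1$ that is injective on $\cG$ and has rank at most $d$ on $\cD$. Suppose that, for all $S\in\cD$ and $i\in[r]$,
\begin{equation}\label{eq:star}
\varphi(S)w+X_iw'=0\quad\Longrightarrow\quad w'=0 .
\end{equation}
Then $\cN(\cD,\cG)$ has loss at most $d/k$.
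\end{lem}

\begin{proof}
The spaces $\im\varphi(S)$ for $S\in\cG$, and $\im\varphi(S)+\im X_i$ for $S\in\cD$, have dimension at most $k+d$. Compose $\varphi$ with a map $E\to\F^{k+d}$ that is injective on all of them. This preserves the hypotheses, so we may assume $E=\F^{k+d}$.

Broadcast the $r$ vectors $a_i+b_i-c$ and the vector $X_0c+\sum_iX_ia_i$. The total length is $(r+1)k+d$. The receivers of $\{A_i,B_i,C\}$ can clearly decode. For every $S$, a tuple in the kernel satisfies
\[
\varphi(S)c+\sum_{i\notin S}X_ia_i-\sum_{i\in S}X_ib_i=0 .
\]
If $S\in\cD$, condition \eqref{eq:star} shows that the tuple cannot be non-zero on exactly one element of $T_S$. If $S\in\cG$, the same holds for $T_S\cup\{C\}$, because $\varphi(S)$ is injective and, by \eqref{eq:star}, so are $X_1,\dots,X_r$.
\end{proof}

The pencils of Proposition \ref{prop:aw} need not satisfy \eqref{eq:star}. An exterior algebra enforces this condition, at the cost of halving the relative size of the kernels.

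\begin{prop}\label{prop:ext}
Suppose that no two members of $\cD$ are adjacent. Let $\psi\colon W\to E$ be a pencil of width $k_0\ge1$ with $\nu\ge\alpha k_0$ on $\cD$ and $\nu\le\beta k_0$ outside $\cD$, where $\alpha>\beta$. Then $\cN(\cD,\cG)$ has loss at most $1-(\alpha-\beta)/2$.
\end{prop}

\begin{proof}
Let $\Lambda$ be the exterior algebra of $\F^r$. Let $\xi_i$ be multiplication by the $i$-th basis vector, and let $\iota_i$ be contraction with the $i$-th dual basis vector. Put $\delta(y)=\sum_i[y_i\xi_i+(1-y_i)\iota_i]$ and $\Lambda_S=\ker\delta(S)$. The anticommutation relations give
\[
\delta(S)^2=0,\qquad\delta(S)\delta(S')+\delta(S')\delta(S)=|S\triangle S'|\cdot\id .
\]
For adjacent $S,S'$, it follows that $\Lambda_S\cap\Lambda_{S'}=0$ and $\im\delta(S)+\im\delta(S')=\Lambda$. Hence $\im\delta(S)=\Lambda_S$, and this space has half the dimension of $\Lambda$.

Consider the pencil
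\[
\varphi(y)=\big(\psi(y)\otimes\id,\ \id\otimes\delta(y)\big)\colon W\otimes\Lambda\to(E\otimes\Lambda)\oplus(W\otimes\Lambda),
\]
of width $k_1=2^rk_0$. Its kernel at $S$ is $\ker\psi(S)\otimes\Lambda_S$. We claim that $\im\varphi(S)\cap\im\varphi(S')=0$ for adjacent $S,S'$. Suppose that $\varphi(S)w=\varphi(S')w'$. The second components lie in $W\otimes\Lambda_S$ and $W\otimes\Lambda_{S'}$, so they vanish. This means that $w\in W\otimes\Lambda_S$ and $w'\in W\otimes\Lambda_{S'}$. The first components then lie in $E\otimes\Lambda_S$ and $E\otimes\Lambda_{S'}$, so they vanish too.

Let $u\le\beta k_1/2$ be the largest dimension of $\ker\varphi(S)$ for $S\notin\cD$. Restrict $\varphi$ to a subspace of codimension $u$ that meets all these kernels trivially. The new pencil has width $k=k_1-u\ge1$ and is injective outside $\cD$. On $\cD$, its kernels have dimension at least $(\alpha-\beta)k_1/2\ge(\alpha-\beta)k/2$.

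It remains to check \eqref{eq:star}. Let $S\in\cD$ and $S'=S\triangle\{i\}$, so that $\varphi(S')=\varphi(S)\pm X_i$. If $\varphi(S)w+X_iw'=0$, then $\varphi(S')w'\in\im\varphi(S)$, and the claim gives $\varphi(S')w'=0$. As $S'\notin\cD$, we get $w'=0$. Now apply Lemma \ref{lem:tocode}.
\end{proof}

\noindent\textbf{Applications.}
Let $P$ be a non-empty set of primes. Put $s=1$ if $P$ is finite. If $P$ is infinite, assume $r\ge4$ and put $s=\lfloor r/2-\sqrt r\rfloor$. Define $\cN_P(n)=\cN(\cD,\cG)$, where
\[
\cD=\{S:\text{every }p\in P\text{ divides }|S|-s\},\qquad
\cG=\{S:\text{no }p\in P\text{ divides }|S|-s\}.
\]
The family $\cD$ is a union of slices, and no two of its members are adjacent.

For $P=\{p\}$, this network has the same linear solutions as the network of all circuits of $L_n$ over $\mathrm{GF}(p)$, which is denoted $\cN_{\mathcal M(L_n)}$ in \cite{PS}. Indeed, the circuits of this spike are the sets \eqref{eq:sets}, the sets $\{A_i,B_i,A_j,B_j\}$, and the sets $T_S\cup T_{S'}$ with $S,S'$ adjacent members of $\cG$. Suppose that a tuple in the kernel of a solution of $\cN_{\{p\}}(n)$ is non-zero on exactly one element of a circuit of the last two kinds. It then vanishes on a pair $\{A_i,B_i\}$ or on some $T_S$ with $S\in\cG$, so $c=0$. But then it is non-zero on exactly one element of a set in \eqref{eq:sets}, which is impossible.

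\begin{thm}\label{thm:main}
Let $P$ be a non-empty set of primes, let $r=n+1$ be sufficiently large in terms of $P$, and let $\varepsilon$ be the loss of $\cN_P(n)$ over a finite field of characteristic $q$.
\begin{enumerate}
\item[(i)] If $q\in P$, then $\varepsilon=0$. If $P$ is finite or co-finite, the converse also holds.
\item[(ii)] If $q\notin P$, then, with the absolute constant $\gamma>0$ of Proposition \ref{prop:aw},
\[
1-\frac{3q(7+\ln q)}{\sqrt r}\le\varepsilon\le1-\frac\gamma{\sqrt r}.
\]
\item[(iii)] If $P=\{p\}$, then $\varepsilon\ge1-2p/\sqrt r$ for every $q\ne p$.
\item[(iv)] If $P=\{2\}$, then $\varepsilon\ge1-M_r/2^{r-1}$ for every odd $q$, and $\varepsilon\le1-M_r/2^r$ for $q>r$. These two bounds hold for all $r\ge3$.
\end{enumerate}
\end{thm}

\begin{proof}
For the lower bounds, fix $\eta$ with $0<\eta<1-\varepsilon$, and let $\varphi$ be the pencil of Lemma \ref{lem:topencil}. It suffices to bound $\eta$ from above.

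For (ii), the upper bound follows from Propositions \ref{prop:aw} and \ref{prop:ext}. The lower bound is trivial if $r<q^2$. Otherwise, let $Q\ge q$ be the power of $q$ with $\sqrt r/q<Q\le\sqrt r$. Put $t=\lfloor Q/2\rfloor$, so that $Q/3\le t\le Q/2$. For large $r$, the family $\cD$ contains a slice $u$ with
\[
r/2-2\sqrt r\le u\le r/2-\sqrt r .
\]
No prime of $P$ divides $Q$, so the slice $u+Q$ lies in $\cG$.

The tensor power $\varphi^{\otimes t}$ has degree at most $t$ and is injective on the slice $u+Q$. On the slice $u$, its rank is at most $(1-\eta)^t$ times the dimension of its domain. Lemma \ref{lem:q} gives
\[
(1-\eta)^t\binom ru\ge\binom r{u-t}-\binom r{u-Q}.
\]
For $u-Q<j\le u$ and large $r$, the quotient $\binom r{j-1}/\binom rj=j/(r-j+1)$ lies between $1-13/\sqrt r$ and $1-3/\sqrt r$. Therefore
\[
e^{-\eta t}\ge\Big(1-\frac{13}{\sqrt r}\Big)^{\sqrt r/2}\Big[1-\Big(1-\frac3{\sqrt r}\Big)^{Q/2}\Big]\ge e^{-7}\big(1-e^{-3/(2q)}\big)\ge\frac{e^{-7}}q .
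\]
The last step uses $1-e^{-x}\ge2x/3$ for $0\le x\le3/4$. Hence $\eta\le(7+\ln q)/t\le3q(7+\ln q)/\sqrt r$.

For (iii), $\cG$ is the complement of $\cD$, so Lemma \ref{lem:notp} gives $\eta|\cD|\le2M_r$. We have $|\cD|\sim2^r/p$ and $M_r\sim2^r\sqrt{2/(\pi r)}$. Thus $\eta\le2p/\sqrt r$ for large $r$.

For (iv), the case $p=2$ of Lemma \ref{lem:notp} gives $\eta\,2^{r-1}\le M_r$. For the upper bound, take the diagonal pencil of width $2^{r-1}$ whose entries are the affine functions $S\mapsto|S\triangle J|-\lfloor r/2\rfloor$, where $J$ runs over the sets with $|J|\not\equiv\lfloor r/2\rfloor\pmod2$. Since $q>r$, no entry vanishes when $|S|$ is even, and exactly $M_r$ entries vanish when $|S|$ is odd. Apply Proposition \ref{prop:ext} with $\alpha=M_r/2^{r-1}$ and $\beta=0$.

For (i), if $q\in P$, then the scalar pencil $\sum_iy_i-s$ satisfies Lemma \ref{lem:tocode} with $d=0$. If $P$ is co-finite, the converse follows from (ii). If $P$ is finite and $q\notin P$, then $\cD$ contains the singletons and a set of size $1+\prod_{p\in P}p$. These $r+1$ points affinely span $\F^r$. So an injective map $\varphi(S)$, with $S\in\cG$, is a linear combination of $r+1$ maps of rank at most $(1-\eta)k'$. This gives $1-\eta\ge1/(r+1)$, and so $\varepsilon>0$.
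\end{proof}

The two networks of \cite{PS} are also spike networks, but with few receivers:
\[
\cN_{\mathcal A_n}=\cN\big(\{\{1\},\dots,\{r\},[r]\},\{\emptyset\}\big),\qquad
\cN_{\mathcal B_n}=\cN\big(\{\{1\},\dots,\{r\}\},\{\emptyset,[r]\}\big).
\]

\begin{thm}\label{thm:exact}
Let $n\ge2$, and let $\F$ be a finite field of characteristic $q$.
\begin{enumerate}
\item[(i)] The loss of $\cN_{\mathcal A_n}$ is $0$ if $q\mid n$, is $\frac1n$ if $q\mid n-1$, and is $\frac1{n+1}$ otherwise.
\item[(ii)] The loss of $\cN_{\mathcal B_n}$ is $\frac1{n+1}$ if $q\mid n$, and is $0$ otherwise.
\end{enumerate}
\end{thm}

\begin{proof}
The cases of loss zero are in \cite{PS}, and also follow from Lemma \ref{lem:tocode} with the scalar pencil $\sum_iy_i-1$. We treat the other cases.

\emph{Lower bounds.} Let $K$ be the kernel of a $(k,(r+1)k+d)$-linear solution. The tuples of $K$ that vanish on $T_{\{i\}}$ form a space of dimension at least $k-d$, since it is enough to vanish on $r-1$ of its elements. Such a tuple is determined by its message $c$. These messages therefore form a subspace $W_i\subseteq\F^k$ of codimension at most $d$.

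Let $w\in\bigcap_iW_i$, and let $x^i\in K$ be the tuple that vanishes on $T_{\{i\}}$ and has $c=w$. Fix $j$. All the $x^i$ with $i\ne j$ have $a_j=0$ and $c=w$, so they have the same $b_j$. The tuple $x^j$ has $b_j=0$. Hence a combination $x=\sum_i\mu_ix^i$ has $b_j=0$ whenever $\sum_{i\ne j}\mu_i=0$.

For $\cN_{\mathcal B_n}$ with $q\mid n$, take all $\mu_i=1$. Then $x$ vanishes on $T_{[r]}$, so its message $c=rw=w$ is zero.

For $\cN_{\mathcal A_n}$ with $q\nmid n$, take $\mu_1=1-n$ and $\mu_i=1$ for $i>1$. Then $x$ has $b_j=0$ for all $j>1$, and hence also $b_1=0$. So $x-\mu_1x^1$ has $a_1=b_1=0$, and its message $c=nw$ is zero.

In both cases $\bigcap_iW_i=0$, which gives $k\le(n+1)d$. If $q\mid n-1$, then $\mu_1=0$ and the argument for $\cN_{\mathcal A_n}$ does not use $x^1$. It then shows $\bigcap_{i>1}W_i=0$, which gives $k\le nd$.

\emph{Upper bounds.} Suppose that $\theta_1,\dots,\theta_N$ are affine functions such that
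\begin{enumerate}
\item[(a)] at each point of $\cD$, at most one of them is non-zero;
\item[(b)] at each point of $\cG$, at least $k$ of them are non-zero;
\item[(c)] each variable $y_i$ has a non-zero coefficient in at least $k+1$ of them.
\end{enumerate}
Over a large enough extension, let $W\subseteq\F^N$ be a Reed--Solomon code of dimension $k$. A vector of $W$ with $k$ zero coordinates is zero. The pencil $\varphi(y)w=(\theta_l(y)w_l)_l$ on $W$ has rank at most $1$ on $\cD$ by (a), and is injective on $\cG$ by (b). It satisfies \eqref{eq:star} by (a) and (c). So the loss is at most $1/k$, by Lemma \ref{lem:tocode}.

For $\cN_{\mathcal B_n}$ with $q\mid n$, use $y_1,\dots,y_r$ and $r$ copies of $\sum_iy_i-1$, with $k=r$. For $\cN_{\mathcal A_n}$ with $q\nmid n$, put $\theta=(\sum_iy_i-1)/n$ and use $\theta,y_1-\theta,\dots,y_r-\theta$. These satisfy (a), and all of them are non-zero at $\emptyset$. The coefficient of $y_i$ is $1-1/n$ in $y_i-\theta$, and $\pm1/n$ in the other $r$ functions. So we can take $k=n$ if $q\mid n-1$, and $k=n+1$ otherwise.
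\end{proof}

Lemma \ref{lem:lex} converts these losses into the capacities of the sequences of networks studied in \cite{PS}.

\begin{cor}
If a spike network $\cN$ has loss $\varepsilon$ over $\F$, then for all $j\ge1$,
\[
\mathrm C^\F_{\mathrm{linear}}\big(\cN^{\bullet j}[(n+2)^j]\big)=\Big(\frac{n+2}{n+2+\varepsilon}\Big)^j .
\]
For $\cN_{\mathcal A_n}$ and $\cN_{\mathcal B_n}$ in a characteristic with non-zero loss, this equals $\big(\frac{n^2+3n+2}{n^2+3n+3}\big)^j$, except that it equals $\big(\frac{n^2+2n}{n^2+2n+1}\big)^j$ for $\cN_{\mathcal A_n}$ when $\chr\F$ divides $n-1$. For $\cN_P(n)$, with $P$ and $\chr\F\notin P$ fixed and $n\to\infty$, it equals $\big(\frac{n+2}{n+3-\Theta(n^{-1/2})}\big)^j$.
\end{cor}

Each lexicographic factor thus removes a fraction of order $n^{-2}$ of the capacity for the networks of \cite{PS}, where a fraction of order $n^{-3}$ was proved. For $\cN_P(n)$ the fraction is $(1+o(1))/n$, which is asymptotically the most that any spike network allows.

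\begin{rem}
The codes also limit how far \eqref{eq:modp} can be improved. Apply the construction in the proof of Lemma \ref{lem:topencil} to the solutions of $\cN_{\{p\}}(n)$ from Theorem \ref{thm:main}(ii). The resulting subspaces have $\Delta=0$. They show that, for $s=1$, large $r$ and every prime characteristic other than $p$, the coefficient $2M_r$ cannot be reduced below $\gamma|\cD|/\sqrt r$, which is of order $M_r/p$. We have not determined the best dependence on $p$ and $q$ in Theorem \ref{thm:main}, nor closed the factor $2$ between the bounds on $1-\varepsilon$ in part (iv).
\end{rem}

\end{document}
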